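\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\cost}{cost}

\title{The Exact Price of Beating the Sparse Overlapping Sets Lasso\\ on Misaligned Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sparse Overlapping Sets lasso (SOSlasso) copes with misaligned tasks by letting each task choose its own features inside a few shared groups. With $T$ tasks, each using one feature from each of $k$ groups of size $B$, this freedom costs $2Tk\log B$ in normalized squared error. We ask how much of the cost can be avoided when the supports are translates of one template. Exhaustive search avoids nearly all of it. Our main contribution is the exact tradeoff for convex regularization. In a regime with many large groups and $p$ features, and for every integer $r\ge1$, the least error of any convex regularizer with a semidefinite description of size $p^{r+o(1)}$ is $(2+o(1))Tk\log B/r$. Thus SOSlasso is optimal, constant included, among regularizers of nearly linear size, and halving its error takes quadratic size. The lower bound needs no complexity assumption. At every $r$ it is attained by an SOSlasso with explicit groups and weights. The same tradeoff governs the number of Gaussian measurements per task.
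\end{abstract}

\section{Introduction}
Related learning tasks often depend on features that are close to one another without being equal. Rao, Cox, Nowak and Rogers \cite{sos} introduced SOSlasso for this situation. It selects a few groups for all tasks and a separate sparse subset of those groups for each task. Their error bound was followed by sharper ones for classification \cite{sog} and, when the groups are disjoint, for regression \cite{czz}. If the subsets are arbitrary, every estimator must pay to locate each nonzero coefficient within its group \cite{czz}. Any substantial improvement must therefore use some relation between the subsets.

In this paper we study the simplest such relation, a translation, and determine how well convex regularizers can exploit it. We measure a regularizer by the size of the smallest semidefinite program (SDP) that describes it. This covers every choice of groups and weights, as well as nuclear norms, sum-of-squares relaxations and their combinations. In the regime (\ref{eq:regime}) below, we prove that
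\[
\inf\{\text{risk of }f:\ f\text{ has size at most }p^{r+o(1)}\}=(2+o(1))\,\frac{Tk\log B}{r},\qquad r=1,2,3,\dots
\]
The original SOSlasso, suitably tuned, attains the case $r=1$. To divide its error by $r$, it is necessary and sufficient to raise its size to the power $r$.

\subsection{Shifted Sparse Sets and fMRI}
The motivating application of \cite{sos} is multi-subject fMRI, where brains can be aligned only roughly. Consider an idealized study in which the only misalignment is one unknown shift per subject. The $Tk$ informative voxels are then determined by $k$ template positions and $T$ shifts. SOSlasso ignores this and pays $\log B$ for each voxel, whereas exhaustive search pays it once per subject. The model thus leaves ample room for a better regularizer. A lower bound for it also applies to every larger model, including those with overlapping regions or nonrigid deformations.

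Chandrasekaran and Jordan \cite{cj} proposed trading the size of a convex relaxation against its statistical error, and gave upper bounds. Earlier lower bounds treat combinations of given norms \cite{simul}, or convex penalties without regard to size \cite{cm,tgv}. For related submatrix and synchronization problems, hardness is known under the planted clique hypothesis \cite{mawu} or for low-degree polynomials \cite{kbk}.

\subsection{Semidefinite Lower Bounds}
Lee, Raghavendra and Steurer \cite{lrs} proved the first superpolynomial lower bounds for general SDP descriptions of explicit polytopes. Exponential bounds have appeared recently \cite{kl,bi,oai}. For random instances, Brown-Cohen and Raghavendra \cite{bcr} applied pseudo-calibration \cite{bhk} to general linear programs. We need a bound for general SDPs on a random objective, with the logarithm of the size correct to a factor $1+o(1)$, since any loss there is a loss in the risk. To our knowledge, none of these works provides one.

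Our proof borrows the truncated likelihood ratio from \cite{bhk,bcr} and the random restriction of low-degree functions from \cite{lrs}. It passes from average positivity to positivity with high probability by a Combes--Thomas estimate \cite{ct}. The sharp exponent comes from a bottleneck inequality like the one Rossman used for clique circuits \cite{rossman}. The upper bound uses the latent group norm \cite{latent}, weights based on code lengths as in \cite{hzm}, and a dual certificate in the style of \cite{rrn}.

\subsection{Organization}
Section \ref{sec:setup} defines the model and the size of a regularizer. Section \ref{sec:general} proves a lower bound for general semidefinite relaxations. Section \ref{sec:risk} constructs the matching regularizers and derives the tradeoff for squared error loss. Section \ref{sec:gauss} treats Gaussian designs. Some proofs are deferred to the appendix.

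\section{Shifted Sparse Sets and Semidefinite Regularizers}
\label{sec:setup}
There are $T$ tasks and $p=MB$ features, arranged in $M\ge2$ windows that are copies of $\Z_B$. A vector $x\in\R^{Tp}$ has coordinates $(t,j,u)\in[T]\times[M]\times\Z_B$, and $x_t$ denotes its part in task $t$. Logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm.

\begin{definition}
For nonempty $I\subset[T]$ and $J\subset[M]$, shifts $\tau\in\Z_B^I$ and positions $\theta\in\Z_B^J$, the corresponding \emph{pattern} is
\[
P(I,J,\tau,\theta)=\{(t,j,\tau_t+\theta_j):t\in I,\ j\in J\}.
\]
The model $\cM$ consists of the vectors supported on a pattern with $I=[T]$ and $|J|=k$. Such a vector is \emph{flat} if its $Tk$ entries have the same nonzero modulus.
\end{definition}

We observe $y_t=\Phi_tx_t+\eta_t$, with $\Phi_t\in\R^{n\times p}$ and white Gaussian noise. For orthogonal designs, least squares with a convex regularizer $f:\R^{Tp}\to\R$ becomes, after rescaling,
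\[
\hat x_\lambda=\arg\min_{x'}\Big\{\tfrac12\|x+\sigma g-x'\|^2+\lambda f(x')\Big\},\qquad g\sim N(0,I).
\]
We allow clairvoyant tuning, as in the simulations of \cite{sos}, and define
\[
\risk(f)=\sup_{x\in\cM}\ \sup_{\sigma>0}\ \sigma^{-2}\,\E\inf_{\lambda\ge0}\|\hat x_\lambda-x\|^2 .
\]
All our upper bounds use the fixed value $\lambda=\sigma$.

The SOSlasso regularizer with groups $G$ and weights $\alpha_G>0$ is
\[
h(x)=\inf\Big\{\sum_G\big(\alpha_G\|w_G\|+\|w_G\|_1\big):\ \sum_Gw_G=x,\ \operatorname{supp}w_G\subset G\Big\}.
\]
Replacing $w_{G,i}$ by $x_i|w_{G,i}|/\sum_{G'}|w_{G',i}|$ increases no modulus and makes the $\ell_1$ terms sum to $\|x\|_1$. The dual form of the latent group norm \cite{latent} therefore gives
\begin{equation}\label{eq:dual}
h(x)=\|x\|_1+\max_{u\in\cK}\ip ux,\qquad \cK=\{u:\|u_G\|\le\alpha_G\text{ for all }G\}.
\end{equation}

\begin{definition}
A convex set has \emph{size} at most $N$ if it is a linear image of an affine slice of the cone of $N\times N$ positive semidefinite matrices. A convex function has size at most $N$ if all its sublevel sets do.
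\end{definition}

Suppose a compact set is the projection of a strictly feasible linear matrix inequality of order $N$. By conic duality, its support function has size at most $N+1$. A linear inequality has order $1$, and a constraint $u_1^2+\dots+u_m^2\le s$ has order $m+1$. In particular, SOSlasso with the $M$ windows as groups has size $O(Tp)$.

Our asymptotic statements concern sequences with $r\ge1$, $B\to\infty$ and
\begin{equation}\label{eq:regime}
r=o(k),\qquad r\log p=o(T\log B),\qquad r\log(Tk)=o(\log B),\qquad \log B=o(\log M).
\end{equation}
The first two conditions make the cost of the shifts and of the template negligible. The third says that the windows are large. The fourth says that finding a window is harder than searching it, which is when groups are useful. An example is $k\approx\log B$, $T\approx\log^2B$ and $M\approx B^{\log B}$, with any $r=o(\log B/\log\log B)$.

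Table \ref{tab} summarizes the results. Its last row is the standard bound for least squares over $B^Tp^k$ subspaces of dimension $Tk$ \cite{bm}. Under (\ref{eq:regime}) it is of smaller order than the other rows.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}\hline
\textbf{Method}&\textbf{Size}&\textbf{Risk}\\\hline
SOSlasso on windows&$O(Tp)$&$(2+o(1))Tk\log B$\\
SOSlasso on patterns&$\le9rTp^r$&$(2+o(1))Tk\log B/r$\\
Any convex regularizer&$\le p^{(1+o(1))r}$&$\ge(2-o(1))Tk\log B/r$\\
Exhaustive search&&$O(Tk+T\log B+k\log p)$\\\hline
\end{tabular}
\caption{Size and risk in the regime (\ref{eq:regime}).}\label{tab}
\end{table}

\section{Lower Bounds for General Semidefinite Relaxations}
\label{sec:general}
We show that a small convex set containing the flat signals also contains a short vector that correlates strongly with the noise. This section does not involve the loss function.

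Let $(V,E)$ be the complete bipartite graph on $T$ \emph{tasks} and $k$ \emph{slots}. A labeling $\omega$ assigns each task a label in $[B]$ and each slot a label in $[A]$. Let $x_\omega\in\{0,1\}^{E\times[B]\times[A]}$ have ones at the $Tk$ coordinates $(t,i,\omega_t,\omega_i)$. Averages over $\omega$ are uniform. Fix $\epsilon\in(0,1/4)$, let $L$ be a parameter, and assume
\begin{equation}\label{eq:core}
L\to\infty,\qquad L\le\log B\le\log A,\qquad \log(Tk\log A)=o(\log B).
\end{equation}
The critical size will be $e^W$, where
\[
W=\frac{\log A\,\log B}{L}.
\]
Note that $W\to\infty$ and $W=B^{o(1)}$. Inequalities below hold far enough along the sequence.

\begin{definition}
Let $U\subset V$ contain $a$ tasks and $b$ slots. Its \emph{weight} is $w(U)=a\log B+b\log A$. It is \emph{small} if $a\le a_*:=\log A/L$ and $b\le b_*:=\log B/L$.
\end{definition}

Write $E(U)$ for the edges inside $U$, and $V(H)$ for the vertices touched by $H\subset E$. Put
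\[
\cS=\{H\subset E:V(H)\text{ is small}\},\qquad \cF=\{H\cup H':H,H'\in\cS\}.
\]
Both families are closed under taking subsets and contain all single edges. A member of $\cS$ has at most $a_*b_*=W/L$ edges. Hence
\[
|\cS|\le(T+1)^{a_*}(k+1)^{b_*}2^{W/L}=e^{o(W)},\qquad |\cF|\le|\cS|^2=e^{o(W)}.
\]
Let $e_*(U)$ be the largest number of edges in a member of $\cF$ contained in $E(U)$.

\begin{lemma}\label{lem:barrier}
Every $U\subset V$ satisfies $w(U)-Le_*(U)\ge w(U)/3$. If $U$ is not small, then also $w(U)-Le_*(U)\ge W$.
\end{lemma}
\begin{proof}
Choose small $U_1,U_2\subset U$ with $e_*(U)=|E(U_1)\cup E(U_2)|$, and let $U_0=U_1\cap U_2$. Say that $U_i$ has $s_ia_*$ tasks and $t_ib_*$ slots, and define $s,t$ likewise for $U$. Then
\[
\frac{w(U)-Le_*(U)}W=s+t-s_1t_1-s_2t_2+s_0t_0 .
\]
Suppose $U$ is not small. By symmetry, assume $s>1$. Put $u=s-(s_1+s_2-s_0)\ge0$, and write $\bar s_i=1-s_i$ and $\bar t_i=1-t_i$, which lie in $[0,1]$. Since $t\ge t_1+t_2-t_0$ and $\bar t_0\ge\max(\bar t_1,\bar t_2)$, the right side is at least
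\[
u+1-\bar s_1\bar t_1-\bar s_2\bar t_2+\bar s_0\bar t_0
\ \ge\ u+1+\bar t_0(\bar s_0-\bar s_1-\bar s_2)
\ =\ u+1+\bar t_0(s-u-1)\ \ge\ 1 .
\]
This proves the second claim. As $Le_*(U)\le2W$, we also get $w(U)-Le_*(U)\ge\max\{W,w(U)-2W\}\ge w(U)/3$. If $U$ is small, then $Le_*(U)=Wst\le w(U)/2$.
\end{proof}

Let $g$ be standard Gaussian. Let $z$ indicate the entries of $g$ that exceed the threshold with upper tail probability $\pi=e^{-L}$. For these independent bits, put $\chi(z)=(z-\pi)/\sqrt{\pi(1-\pi)}$. The products $\chi_H$ over sets $H$ of bits form an orthonormal basis. Define the degree operator by $\Lambda\chi_H=|H|\chi_H$.

Write $z_\omega\in\{0,1\}^E$ for the bits on the support of $x_\omega$. Let $\mathbb P_1$ be the law on $\{0,1\}^E$ with independent bits of mean $1-\epsilon$. Its density with respect to the law of $z_\omega$ is $\sum_{K\subset E}\beta^{|K|}\chi_K$, where $\beta=(1-\epsilon-\pi)/\sqrt{\pi(1-\pi)}$. We use the truncation
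\[
D=\sum_{K\in\cF}\beta^{|K|}\chi_K .
\]
Although $D$ takes negative values, it is positive against squares of functions spanned by $\cS$. The next lemma shows that this survives a slight twist by $\Lambda$. Set
\[
\delta=\frac{\epsilon}{20Tk},\qquad \rho_H^2=\max\{e^{L|K|}:K\in\cF,\ K\subset H\}.
\]

\begin{lemma}\label{lem:local}
Uniformly over all $\varphi=\sum_{H\subset E}c_H\chi_H$,
\[
\E\big[D\,(e^{\delta\Lambda}\varphi)(e^{-\delta\Lambda}\varphi)\big]\ \ge\ -e^{o(W)}\sum_{H\notin\cS}\rho_H^2c_H^2 .
\]
\end{lemma}
\begin{proof}
Put $\varphi_0=\sum_{H\in\cS}c_H\chi_H$, $\alpha^2=\sum_{H\in\cS}\rho_H^2c_H^2$ and $\zeta^2=\sum_{H\notin\cS}\rho_H^2c_H^2$. Expand the left side over pairs $H,H'$.

\emph{Pairs in $\cS\times\cS$.} Here $\chi_H\chi_{H'}$ involves only characters in $\cF$, so the truncation has no effect. These pairs contribute $\ip{e^{\delta\Lambda}\varphi_0}{e^{-\delta\Lambda}\varphi_0}_{\mathbb P_1}$. Now $\Lambda=\sum_{e\in E}(I-\E_e)$, where $\E_e$ averages bit $e$ with mean $\pi$. Both values of a bit have $\mathbb P_1$-probability at least $\epsilon$, so $\E_e$ has norm at most $\epsilon^{-1/2}$ on $L^2(\mathbb P_1)$. Thus $\|\delta\Lambda\|\le0.1$ and $\|e^{\pm\delta\Lambda}-I\|\le0.11$ on that space. The contribution is therefore at least $\frac12\|\varphi_0\|_{\mathbb P_1}^2$.

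To compare this with $\alpha^2$, use the orthonormal basis for $\mathbb P_1$, formed by products of
\[
\chi'=\frac{\sqrt{\pi(1-\pi)}\,\chi-(1-\epsilon-\pi)}{\sqrt{\epsilon(1-\epsilon)}} .
\]
The function $\varphi_0$ is a combination of the $\chi'_{H'}$ with $H'\in\cS$, with coefficients of modulus at most $\|\varphi_0\|_{\mathbb P_1}$. The coefficient of $\chi_H$ in $\chi'_{H'}$ has modulus at most $e^{-L|H|/2}\epsilon^{-|H'|}$. Hence $\rho_H|c_H|\le|\cS|\epsilon^{-W/L}\|\varphi_0\|_{\mathbb P_1}$ for $H\in\cS$. These pairs thus contribute at least $\alpha^2/C_1$, with $C_1=e^{o(W)}$.

\emph{The other pairs.} Let $\beta_3=\E\chi^3$. Both $\beta$ and $\beta_3$ lie in $[0,e^{L/2}]$, and
\[
\E[D\chi_H\chi_{H'}]=\sum_{K\in\cF:\ H\triangle H'\subset K\subset H\cup H'}\beta^{|K|}\beta_3^{|K\cap H\cap H'|}.
\]
Each term is at most $e^{L(|K\cap H|+|K\cap H'|)/2}\le\rho_H\rho_{H'}$. The sum is empty unless $H\triangle H'\in\cF$, so each row and column has at most $|\cF|$ nonzero entries. The twist multiplies an entry by at most $e^{\delta Tk}\le2$. By Schur's test, these pairs contribute at least $-C_2(2\alpha\zeta+\zeta^2)$, where $C_2=2|\cF|^2$.

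Minimizing the total over $\alpha$ gives the lower bound $-(C_2+C_1C_2^2)\zeta^2$.
\end{proof}

The purpose of the twist is that it turns an inequality for low-degree test functions into one that holds for most $z$.

\begin{lemma}\label{lem:spectral}
Let $F(z)$ be a symmetric $N\times N$ matrix polynomial of degree at most $d$, with $\|F(z)\|\le C$ for all $z$. Let $\ell\ge d$ and $\gamma>0$. Suppose that every $\R^N$-valued $\psi$ of degree at most $\ell$ satisfies
\begin{equation}\label{eq:accretive}
\E\ip{e^{\delta\Lambda}\psi}{Fe^{-\delta\Lambda}\psi}\ge-\gamma\,\E\|\psi\|^2 .
\end{equation}
Then $F(z)+2\gamma I\succeq0$ except with probability at most $8NC^2\gamma^{-2}e^{-\delta(\ell-d)}$.
\end{lemma}
\begin{proof}
Let $\Pi_\ell$ be the projection onto degrees at most $\ell$, and let $\lambda\ge2\gamma$. On the range of $\Pi_\ell$, the operator $\Pi_\ell e^{\delta\Lambda}(F+\lambda I)e^{-\delta\Lambda}$ has quadratic form at least $\gamma$ times the squared norm. It therefore has an inverse of norm at most $1/\gamma$.

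Apply this inverse to a constant unit vector $v$, and then apply $e^{-\delta\Lambda}$. The result $\psi$ satisfies $\Pi_\ell(F+\lambda I)\psi=v$ and $\|e^{\delta\Lambda}\psi\|_{L^2}\le1/\gamma$. Only the terms of $\psi$ of degree above $\ell-d$ contribute to $(I-\Pi_\ell)F\psi$. This remainder thus has norm at most $\xi/\gamma$, where $\xi=Ce^{-\delta(\ell-d)}$. Letting $v$ run over the standard basis gives matrix functions with
\[
(F+\lambda I)P_\lambda=I+R_\lambda,\qquad \E\|P_\lambda\|_{\rm F}^2\le N/\gamma^2,\qquad \E\|R_\lambda\|_{\rm F}^2\le N\xi^2/\gamma^2 .
\]
Let $\Gamma=\{2\gamma+i\xi:0\le i\le C/\xi\}$. Suppose $F(z)u=-\lambda_0u$ with $\|u\|=1$ and $\lambda_0\ge2\gamma$. Choose $\lambda\in\Gamma$ within $\xi$ of $\lambda_0$. Then $u^\top=(\lambda-\lambda_0)u^\top P_\lambda-u^\top R_\lambda$, so
\[
1\le\sum_{\lambda\in\Gamma}\big(2\xi^2\|P_\lambda(z)\|_{\rm F}^2+2\|R_\lambda(z)\|_{\rm F}^2\big).
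\]
The right side has mean at most $(2C/\xi)\cdot4N\xi^2/\gamma^2$. Markov's inequality finishes the proof.
\end{proof}

We also need some second moments, which are computed in the appendix.

\begin{lemma}\label{lem:moments}
Let $\Omega$ be any set of labelings. For $\varphi=D$, and for $\varphi=Dz_e$ with $e\in E$, the variance of $\E_\omega[1_\Omega\varphi(z_\omega)]$ is at most $B^{-1/5}$. Moreover, $\E\|\E_\omega[1_\Omega D(z_\omega)x_\omega]\|^2\le B^{-1/5}$.
\end{lemma}

\begin{theorem}\label{th:core}
Assume (\ref{eq:core}). Let $Q$ contain every $x_\omega$ and have size $N\le e^{(1-\epsilon)W}$. With probability $1-o(1)$, there is a $y\in Q$ with
\[
\|y\|\le B^{-1/20}\qquad\text{and}\qquad\ip{g_t}{y_t}\ge(1-2\epsilon)k\sqrt{2L}\quad\text{for every task }t .
\]
\end{theorem}
\begin{proof}
Choose a matrix $Y_\omega\succeq0$ in the slice defining $Q$ that maps to $x_\omega$. After restricting to the range of $\E_\omega Y_\omega$ and applying a congruence, we may assume $\E_\omega Y_\omega=I$. The set $\Omega=\{\omega:\operatorname{tr}Y_\omega\le2N\}$ has measure $\nu\ge1/2$. Put
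\[
F(z)=\E_\omega[1_\Omega D(z_\omega)Y_\omega],\qquad\gamma=e^{-\epsilon W/2},\qquad\ell=Tk+\lceil10W/\delta\rceil=B^{o(1)} .
\]

\emph{Step 1: $F$ satisfies (\ref{eq:accretive}).} Let $\psi=\sum_{|X|\le\ell}\psi_X\chi_X$, where $X$ ranges over sets of bits. Let $X_\omega\subset E$ be the part of $X$ on the support of $x_\omega$. Fix $\omega$ and expand each coordinate of $Y_\omega^{1/2}\psi$ in the characters of the bits off this support. Distinct characters are orthogonal, and their factors $e^{\pm\delta\,\mathrm{degree}}$ cancel. Applying Lemma \ref{lem:local} to each coefficient gives
\[
\E_z\big[D(z_\omega)\ip{e^{\delta\Lambda}\psi}{Y_\omega e^{-\delta\Lambda}\psi}\big]\ge-e^{o(W)}\|Y_\omega\|\sum_X1\{X_\omega\notin\cS\}\,\rho_{X_\omega}^2\|\psi_X\|^2 .
\]
A vertex belongs to $V(X_\omega)$ only if its label is one of at most $\ell$ values determined by $X$. Hence $V(X_\omega)=U$ with probability at most $\ell^{|U|}e^{-w(U)}$. Combining the two bounds of Lemma \ref{lem:barrier} with weights $\epsilon/4$ and $1-\epsilon/4$,
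\[
\E_\omega\big[1\{X_\omega\notin\cS\}\rho_{X_\omega}^2\big]\le\sum_{U\text{ not small}}\ell^{|U|}e^{-w(U)+Le_*(U)}
\le e^{-(1-\epsilon/4)W}\big(1+\ell B^{-\epsilon/12}\big)^{T+k}.
\]
The last factor tends to $1$. Since $\|Y_\omega\|\le2e^{(1-\epsilon)W}$ on $\Omega$, (\ref{eq:accretive}) follows.

\emph{Step 2: a point of $Q$.} The degree of $F$ is at most $Tk$. As $|\beta\chi|\le e^L$, we have $\|F\|\le\max|D|\le|\cF|e^{2W}\le e^{3W}$. By Lemma \ref{lem:spectral}, $F+2\gamma I\succeq0$ except with probability $8e^{-W}$.

Set $m(\omega)=1_\Omega D(z_\omega)+2\gamma$. We have $\E D=1$ and $\E[Dz_e]=1-\epsilon$. By Lemma \ref{lem:moments}, Chebyshev's inequality and a union bound, with probability $1-o(1)$,
\[
\E_\omega m=\nu+o(1),\qquad \E_\omega[m\,(z_\omega)_e]=(1-\epsilon)\nu+o(1)\quad\text{uniformly in }e\in E .
\]
The matrix $\E_\omega[mY_\omega]/\E_\omega m$ is then a positive semidefinite affine combination of the $Y_\omega$. Therefore $y=\E_\omega[mx_\omega]/\E_\omega m$ lies in $Q$. The last claim of Lemma \ref{lem:moments}, with $\|\E_\omega x_\omega\|^2=Tk/(AB)$, gives $\|y\|\le B^{-1/20}$ with probability $1-o(1)$.

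\emph{Step 3: its correlation with $g$.} The vector $y$ depends only on $z$. For each edge, its entries sum to $1$, and those with $z=1$ sum to $1-\epsilon+o(1)$. Given $z$, the entries of $g$ are independent truncated normals, of variance at most $1$. Their means are $(1+o(1))\sqrt{2L}$ where $z=1$ and $o(1)$ where $z=0$. So $\ip{g_t}{y_t}$ has conditional mean $(1-\epsilon+o(1))k\sqrt{2L}$. The probability that some task deviates from its mean by more than $1$ is at most $\sum_t\|y_t\|^2=o(1)$.
\end{proof}

\section{The Optimal Risk with Squared Error Loss}
\label{sec:risk}
We first relate the risk to the geometry of the regularizer. The following facts are essentially known \cite{oh}, and are proved in the appendix.

\begin{lemma}\label{lem:risk}
Let $f$ be convex, and fix $x$ and $g$. Then $\|\hat x_\sigma-x\|\le\sigma\dist(g,\partial f(x))$. If $y\ne x$ and $f(y)\le f(x)$, then
\[
\liminf_{\sigma\to0}\ \sigma^{-1}\inf_{\lambda\ge0}\|\hat x_\lambda-x\|\ge\frac{\ip g{y-x}}{\|y-x\|}.
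\]
\end{lemma}

A routine calculation, also in the appendix, handles the original SOSlasso.

\begin{lemma}\label{lem:window}
Let $h(x)=\lambda_1\|x\|_1+\lambda_2\sum_j\|x_{G_j}\|$, where $G_j$ is window $j$ across all tasks, $\lambda_1=\sqrt{2\log B}$ and $\lambda_2=\sqrt T+\sqrt{2\log M}$. Then $\risk(h)\le(\lambda_1\sqrt{Tk}+\lambda_2\sqrt k)^2+2Tk+2$.
\end{lemma}

To do better, fix an integer $1\le r\le k$ and $\epsilon\in(0,1)$. Let $h_r$ be the SOSlasso whose groups are all patterns $P$ with $|J|\le r$, with weights
\[
\alpha_P^2=(2+\epsilon)\cost(P),\qquad \cost(P)=(|I|-1)\log B+|J|\log p+\kappa|I||J|,\qquad\kappa=7\log\frac{3Tk}\epsilon .
\]
These groups overlap heavily. The weights are designed so that, however much of a group's budget the signal uses, enough remains for the noise.

To see this, fix $S=P([T],J^\star,\tau,\theta)$ with $|J^\star|=k$, and a group $P=P(I,J,\tau',\theta')$. They share their $(t,j)$ entry exactly when $j\in J^\star$ and $\tau'_t-\tau_t=\theta_j-\theta'_j$. Let $d_1,\dots,d_c$ be the values taken by both sides. Then $P\cap S$ is a union of $c$ patterns $P_i$, one for each $d_i$, with disjoint task sets $I_i$ and disjoint window sets $J_i$. Let $I_0\subset I$ and $J_0\subset J$ be what remains. The unused budget is
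\begin{equation}\label{eq:slack}
s(P):=\cost(P)-\sum_{i=1}^c\cost(P_i)=(|I_0|+c-1)\log B+|J_0|\log p+\kappa|P\setminus S|\ \ge0 .
\end{equation}
Define the convex set
\[
\cC=\{v\in\R^{S^c}:\|v_{P\setminus S}\|^2\le(2+\epsilon)s(P)\text{ for all groups }P\}.
\]
With $\cK$ as in (\ref{eq:dual}), if $u\in\cK$ is supported on $S$ and $v\in\cC$, then $u+v\in\cK$.

\begin{lemma}\label{lem:noise}
$\mathbb P(g_{S^c}\notin\cC)\le1/(2Tk)$.
\end{lemma}
\begin{proof}
Consider groups with $|P\setminus S|=m\ge1$. The \emph{type} of $P$ records $c$ and $|J_0|$. It also lists the tasks that meet $P\setminus S$ and the windows of $J_1\cup\dots\cup J_c$ that meet $P\setminus S$, each with the index of its class. Each list has at most $m$ items, and the first contains all of $I_0$. The number of types is at most
\[
(k+1)^2\,(T(k+1)+1)^m\,(k^2+1)^m\le(2Tk)^{5m}.
\]
The type determines $s(P)$. Given the type, $P\setminus S$ is determined by $d_1,\dots,d_c$, the shifts on $I_0$, and the pairs $(j,\theta'_j)$ for $j\in J_0$. Adding a constant to $\tau'$ and subtracting it from $\theta'$ leaves $P$ unchanged. So there are at most $B^{|I_0|+c-1}p^{|J_0|}$ possible sets $P\setminus S$.

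Chernoff's bound gives $\mathbb P(\chi^2_m>(2+\epsilon)s)\le e^{-s}(3/\epsilon)^{m/2}$ for a chi-squared variable with $m$ degrees of freedom. By (\ref{eq:slack}), the total failure probability is at most
\[
\sum_{m\ge1}(2Tk)^{5m}(3/\epsilon)^{m/2}e^{-\kappa m}\le\sum_{m\ge1}(2Tk)^{-2m}\le\frac1{2Tk}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:upper}
The norm $h_r$ has size at most $9rTp^r$, and $\risk(h_r)\le(\sqrt{\mathcal E}+\sqrt{Tk})^2+Tk+2$, where
\[
\mathcal E=(2+\epsilon)\big(\lceil k/r\rceil\,T\log B+k\log p+\kappa Tk\big).
\]
\end{lemma}
\begin{proof}
Let $x$ be supported on $S$. Zeroing coordinates preserves $\cK$, so (\ref{eq:dual}) has a maximizer $u$ supported on $S$. Splitting $S$ into $\lceil k/r\rceil$ groups shows that $\|u\|^2\le\mathcal E$. For every $v\in\cC$ we have $u+\sign(x)+v\in\partial h_r(x)$. The set $\cC$ has Gaussian measure at least $1/2$, so Gaussian isoperimetry gives $\E\dist^2(g_{S^c},\cC)\le2$. Hence
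\[
\E\dist^2(g,\partial h_r(x))\le Tk+\|u+\sign(x)\|^2+2,
\]
and Lemma \ref{lem:risk} gives the risk bound.

For the size, fix $J$, and fix $\theta$ up to a common shift. There are at most $2p^r/B$ choices. The constraints of $\cK$ for all $I$ and $\tau$ hold exactly when there are $s_1,\dots,s_T\ge0$ with
\[
\sum_ts_t\le(2+\epsilon)(|J|\log p-\log B),\qquad
\sum_{j\in J}u_{t,j,\tau+\theta_j}^2\le s_t+(2+\epsilon)(\log B+\kappa|J|)
\]
for all $t\in[T]$ and $\tau\in\Z_B$. This system is strictly feasible at $u=0$, and has order at most $TB(r+1)+T+1\le3rTB$. By (\ref{eq:dual}), $h_r$ is the support function of $\cK+[-1,1]^{Tp}$. Its size is thus at most $6rTp^r+2Tp+1$.
\end{proof}

The two bounds now meet.

\begin{theorem}\label{th:main}
Assume (\ref{eq:regime}). Every convex $f$ of size at most $p^{(1+o(1))r}$ satisfies
\[
\risk(f)\ge(2-o(1))\frac{Tk\log B}r .
\]
If $r$ is an integer and $\epsilon\to0$ slowly enough, then $h_r$ has such a size and $\risk(h_r)=(2+o(1))Tk\log B/r$. For $r=1$, the same holds for the SOSlasso of Lemma \ref{lem:window}.
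\end{theorem}
\begin{proof}
The upper bounds follow by inserting (\ref{eq:regime}) into Lemmas \ref{lem:window} and \ref{lem:upper}.

For the lower bound, form $k$ disjoint slots of $A=\lfloor M/k\rfloor$ windows each. Let the label of a slot select one of its windows, let the label of a task be its shift, and take $\theta=0$. Each $x_\omega$ is then a flat vector of $\cM$. Let $x^\star$ maximize $f$ among the $x_\omega$. Let $Q$ be the intersection of $\{f\le f(x^\star)\}$ with the coordinate subspace of the slots.

The set $Q$ contains every $x_\omega$. It has size at most some $N\ge p$ with $\log N=(1+o(1))r\log p$. Fix $\epsilon\in(0,1/4)$ and put
\[
L=(1-\epsilon)\frac{\log A\log B}{\log N}=(1-\epsilon+o(1))\frac{\log B}r .
\]
Then $N=e^{(1-\epsilon)W}$. Condition (\ref{eq:core}) holds by (\ref{eq:regime}), using $\log A\le T\log B$. Take $y$ from Theorem \ref{th:core}. Since $\ip g{x^\star}\sim N(0,Tk)$ and $\|y-x^\star\|\le\sqrt{Tk}+o(1)$, with probability $1-o(1)$,
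\[
\frac{\ip g{y-x^\star}}{\|y-x^\star\|}\ge(1-3\epsilon)\sqrt{2TkL}.
\]
Lemma \ref{lem:risk} and Fatou's lemma give $\risk(f)\ge(1-o(1))(1-3\epsilon)^2\,2TkL$. Finally let $\epsilon\to0$.
\end{proof}

In particular, no regularizer of polynomial size improves on SOSlasso by more than a constant factor, although exhaustive search improves on it by an unbounded one.

The last condition in (\ref{eq:regime}) matters only for the constant. For any $M\ge k$, put $b=\lfloor\sqrt B\rfloor$, and use shifts in $\{0,\dots,b-1\}$ and positions in $\{0,b,\dots,(b-1)b\}$. Distinct pairs have distinct sums. So Theorem \ref{th:core} applies with $b$ task labels and $A=b\lfloor M/k\rfloor\ge p^{1/2-o(1)}$ slot labels. It gives $\risk(f)\ge(\frac12-o(1))Tk\log B/r$, and the upper bound is unchanged. Neither lower bound uses wrap-around in $\Z_B$.

\section{Gaussian Linear Regression}
\label{sec:gauss}
We now let the $\Phi_t$ have independent $N(0,1)$ entries and take noiseless observations. The estimate minimizes $f(x')$ subject to $\Phi_tx'_t=\Phi_tx_t$ for all $t$. We say that $f$ \emph{recovers} $x$ if $x$ is the unique solution.

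\begin{theorem}\label{th:gauss}
Assume (\ref{eq:regime}), let $r$ be an integer, and fix $\zeta\in(0,1)$.

(a) If $n\ge(2+\zeta)k\log B/r$, then $h_r$ with $\epsilon=\zeta/2$ recovers any given flat $x\in\cM$ with probability $1-o(1)$.

(b) If $n\le(2-\zeta)k\log B/r$, then for every convex $f$ of size at most $p^{(1+o(1))r}$, some flat $x\in\cM$ is recovered with probability $o(1)$.
\end{theorem}
\begin{proof}
(a) By sign symmetry, assume $x=1_S$. By (\ref{eq:slack}), a vector supported on $S$ lies in $\cK$ as soon as it satisfies the constraints with $P\subset S$. These are invariant under permutations of the tasks and of the active windows. Averaging therefore gives a maximizer $u=\rho1_S$ in (\ref{eq:dual}), with
\[
\rho^2\le\mathcal E/(Tk)=(2+\epsilon+o(1))\log B/r .
\]
Let $v_t\in\R^n$ be the shortest vector such that $\Phi_t^\top v_t$ equals $\rho+1$ on the support of $x_t$. Then $(\rho+1)^2k/\|v_t\|^2$ is chi-squared with $n-k+1$ degrees of freedom. Since $k+\log T=o(n)$, all $\|v_t\|$ are at most $1$ with probability $1-o(1)$.

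Off the support, $\Phi_t^\top v_t$ is $\|v_t\|$ times an independent standard Gaussian vector. By Lemma \ref{lem:noise}, these entries form a point of $\cC$ with probability $1-o(1)$. On this event, (\ref{eq:dual}) shows that every feasible $x'$ satisfies
\[
h_r(x')\ge\sum_t\ip{\Phi_t^\top v_t}{x'_t}+\|x'_{S^c}\|_1=h_r(x)+\|x'_{S^c}\|_1 .
\]
So every solution is supported on $S$, and it equals $x$ because $n\ge k$.

(b) Take $x^\star$, $Q$ and $L$ from the proof of Theorem \ref{th:main}, with $\epsilon$ small in terms of $\zeta$. Let $\mathcal D=\{y-x^\star:y\in Q,\ \|y\|\le B^{-1/20}\}$. This set is nonempty, compact and convex, and it omits $0$. It suffices to find $d\in\mathcal D$ with $\Phi_td_t=0$ for all $t$. By separation, such a $d$ exists if $\max_{d\in\mathcal D}\sum_tu_t^\top\Phi_td_t\ge0$ for every unit $u\in\R^{Tn}$.

We use Gordon's inequality \cite{gordon}, block by block as in \cite{block}. With independent standard Gaussian $\xi_t\in\R$, $g_t\in\R^p$ and $g'_t\in\R^n$, set
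\[
X_{u,d}=\sum_t\big(u_t^\top\Phi_td_t+\xi_t\|u_t\|\|d_t\|\big),\qquad
Y_{u,d}=\sum_t\big(\|u_t\|\ip{g_t}{d_t}+\|d_t\|\ip{g'_t}{u_t}\big).
\]
Then
\[
\E X_{u,d}X_{u',d'}-\E Y_{u,d}Y_{u',d'}=\sum_t\big(\|u_t\|\|u'_t\|-\ip{u_t}{u'_t}\big)\big(\|d_t\|\|d'_t\|-\ip{d_t}{d'_t}\big)\ge0,
\]
with equality when $u=u'$. Under these conditions, Gordon's inequality states that for every continuous $\phi(u,d)$,
\[
\mathbb P\big(\min_u\max_d(X_{u,d}-\phi)\ge0\big)\ge\mathbb P\big(\min_u\max_d(Y_{u,d}-\phi)\ge0\big).
\]
Choose $s$ with $\log(2T)\ll s^2\ll kL$, and let $\phi=s\sum_t\|u_t\|\|d_t\|$. With probability $1-o(1)$, all $t$ satisfy $\xi_t\le s$, $\|g'_t\|\le\sqrt n+s$ and $\ip{g_t}{x^\star_t}\le s\sqrt k$. For the $d$ supplied by Theorem \ref{th:core} and every $u$,
\[
Y_{u,d}-\phi\ge\sum_t\|u_t\|\Big[(1-2\epsilon)k\sqrt{2L}-s\sqrt k-(\sqrt k+o(1))(\sqrt n+2s)\Big]\ge0 .
\]
Finally, $X_{u,d}\ge\phi$ and $\max_t\xi_t\le s$ imply $\sum_tu_t^\top\Phi_td_t\ge0$.
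\end{proof}

\section{Conclusions and Extensions}
We have determined how far convex regularization can improve on SOSlasso when tasks differ by a translation. Size $p^{r+o(1)}$ buys exactly a factor $r$, both in squared error and in the number of measurements per task for flat signals. An SOSlasso with suitable groups achieves this factor, so general semidefinite constraints give no further gain at integer exponents.

Several questions remain. For noninteger $r$, our bounds place the constant between $2/r$ and $2/\lfloor r\rfloor$. The lower bound assumes that $T$ and $k$ are subpolynomial in $B$, and we do not know the tradeoff for small windows. It also concerns the size of a fixed regularizer, and does not bound the running time of general algorithms.

\section{Appendix}
\subsection{Proof of Lemma \ref{lem:moments}}
Two independent labelings $\omega,\omega'$ agree exactly on $U$ with probability at most $e^{-w(U)}$. In that case $z_\omega$ and $z_{\omega'}$ share exactly the bits in $E(U)$, so
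\[
\E_z[\varphi(z_\omega)\varphi(z_{\omega'})]=\sum_{K\subset E(U)}\hat\varphi(K)^2 ,
\]
where $\hat\varphi(K)$ is the coefficient of $\chi_K$.

A member of $\cF$ inside $E(U)$ is specified by two small subsets of $U$ and a subset of their edges. There are thus at most $4^{|U|}2^{e_*(U)}$ of them. Lemma \ref{lem:barrier} gives $Le_*(U)\le2w(U)/3$. As $L,B\to\infty$, it follows that
\[
\sum_{K\subset E(U)}\hat D(K)^2\le4^{|U|}2^{e_*(U)}e^{Le_*(U)}\le e^{3w(U)/4}.
\]
Now let $\varphi=Dz_e$, and put $s=\sqrt{\pi(1-\pi)}$. We have $z_e=\pi+s\chi_e$, $z_e\chi_e=s+(1-\pi)\chi_e$ and $s\beta\le1$. Since $\cF$ is closed under subsets, $|\hat\varphi(K)|\le2\hat D(K)$ if $e\notin K$, and $|\hat\varphi(K)|\le\hat D(K\setminus e)+\hat D(K)$ if $e\in K$. The sum for $\varphi$ is therefore at most $8$ times the sum for $D$.

The covariance vanishes when $U=\emptyset$. Each variance is thus at most
\[
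8\sum_{U\ne\emptyset}e^{-w(U)/4}\le8\big((1+B^{-1/4})^{T+k}-1\big)=B^{-1/4+o(1)} .
\]
For the last claim, $\ip{x_\omega}{x_{\omega'}}$ is at most $Tk$ and vanishes when $U=\emptyset$. The same bound holds with $Tk$ in place of $8$. \qed

\subsection{Proof of Lemma \ref{lem:risk}}
If $u\in\partial f(x)$, the proximal map of $\sigma f$ sends $x+\sigma u$ to $x$. This map is $1$-Lipschitz, which proves the first claim.

For the second, we may assume that the limit inferior is finite. Choose $\sigma_i\to0$ and $\lambda_i$ along which it is attained, such that $v_i=(\hat x_i-x)/\sigma_i$ converges to some $v$. Optimality gives $g-v_i\in(\lambda_i/\sigma_i)\partial f(\hat x_i)$. Hence
\[
\ip{g-v_i}{y'-\hat x_i}\le0\qquad\text{whenever }f(y')\le f(\hat x_i).
\]
If $x$ minimizes $f$, this applies to $y'=y$. Otherwise it applies, for large $i$, to each $y'$ with $f(y')<f(x)$, and by convexity $y$ is a limit of such points. In both cases $\ip{g-v}{y-x}\le0$. The claim follows from Cauchy--Schwarz. \qed

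\subsection{Proof of Lemma \ref{lem:window}}
By Lemma \ref{lem:risk}, it suffices to bound $\E\dist^2(g,\partial h(x))$. On the support of $x$, the subgradient is fixed and has norm at most $\lambda_1\sqrt{Tk}+\lambda_2\sqrt k$. These coordinates contribute at most the square of this quantity plus $Tk$.

Since $\E(|g_i|-\lambda_1)_+^2\le e^{-\lambda_1^2/2}=1/B$, the other coordinates of the active windows contribute at most $Tk$.

An inactive window contributes $\E(Z-\lambda_2)_+^2$, where $Z=\dist(g_{G_j},[-\lambda_1,\lambda_1]^{TB})$. The function $Z$ is $1$-Lipschitz and $\E Z\le\sqrt T$. Gaussian concentration bounds this contribution by $2/M$. Summing over the windows completes the proof. \qed

\end{document}
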